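# Local Rademacher Complexity: An elementary proof of the risk bounds with and without unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the data-dependent Local Rademacher Complexity risk bound for losses in $[0,1]$ and i.i.d. samples. Talagrand's inequality and the concentration theory of self-bounding functions are both replaced by one lemma, which follows from Jensen's inequality. The complexity may be averaged over additional blocks of samples. For symmetric binary losses, we also give a version that never uses the labels of those blocks.

**Keywords:** Statistical learning theory, Local Rademacher Complexity, Concentration inequalities, Unlabeled samples

## 1. Introduction

Local complexity measures bound the generalization error by looking only at hypotheses with a small loss, and can therefore give rates faster than $n^{-1/2}$ (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). Oneto, Ghio, Ridella, and Anguita (2015) sharpened these bounds for losses in $[0,1]$ and, following Anguita, Ghio, Oneto, and Ridella (2011), brought in unlabeled samples. They argue first with bounded differences (McDiarmid, 1989), and then obtain their sharper bound from the theory of self-bounding functions.

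The difficulty of such results lies in the variance-sensitive concentration inequalities they import. Bartlett et al. (2005) use two: Bousquet's (2002) form of Talagrand's inequality, and the inequality of Boucheron, Lugosi, and Massart (2000). Both are proved by tensorizing entropy and integrating a differential inequality. Recent expositions still rely on Bousquet's inequality (van der Laan, 2026). Offset and shifted processes offer another route, with a different complexity measure (Liang, Rakhlin, & Sridharan, 2015; Zhivotovskiy & Hanneke, 2016). There, the general exponential tail bound of Kanade, Rebeschini, and Vaškevičius (2024) uses an exponential Efron–Stein inequality, which also comes from the entropy method.

In this paper we show that none of this machinery is needed for losses in $[0,1]$. We keep the star-shaped rescaling and the comparison of true and empirical balls from Bartlett et al. (2005), but prove the required concentration directly. The main result, Theorem 4.2, rests on three short lemmas together with symmetrization and contraction, all proved here. It holds simultaneously for all values of the trade-off parameter $K$, with no peeling and no second implicit equation.

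The copy of Oneto et al. (2015) available to us ends in the outline that opens their Section 3, before any theorem is stated. In Section 5 we therefore restate their two bounds from that outline and from recollection, and prove both. The restatements have not been checked against the printed formulas. No proof below depends on that paper.

## 2. The learning framework

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent labeled samples with law $\mu$. Let $\mathcal L=\{(X,Y)\mapsto\ell(h(X),Y): h\in\mathcal H\}$ be a nonempty space of loss functions with values in $[0,1]$. For a function $g$ we write
$$L(g)=\mathbb E_\mu g(Z),\qquad \hat L_n(g)=\frac1n\sum_{i=1}^n g(Z_i).$$
As usual, suprema are assumed measurable, which holds for instance when $\mathcal H$ is countable. The confidence parameter $x>0$ is fixed throughout, and $a\vee b=\max\{a,b\}$.

### 2.1. Definitions

**Definition 2.1.** The star-shaped loss space is $\mathcal L^s=\{\alpha\ell:\alpha\in[0,1],\ \ell\in\mathcal L\}$. Its true and empirical balls are
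$$\mathcal L^s_r=\{g\in\mathcal L^s: L(g^2)\le r\},\qquad \hat{\mathcal L}^s_r=\{g\in\mathcal L^s:\hat L_n(g^2)\le r\}.$$

**Definition 2.2.** With independent uniform signs $\sigma_i$, the Uniform Deviation and the Rademacher Complexity of a class $\mathcal G$ are
$$\hat U_n(\mathcal G)=\sup_{g\in\mathcal G}\,[L(g)-\hat L_n(g)],\qquad \hat R_n(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac2n\sum_{i=1}^n\sigma_i g(Z_i),$$
and $R_n(\mathcal G)=\mathbb E\hat R_n(\mathcal G)$.

Unlabeled samples are further independent draws from $\mu$ whose labels are not revealed.

**Definition 2.3.** Fix $m$ disjoint blocks of $n$ samples each, one of which may be the labeled sample, and put $N=mn$. The extended complexity $\hat R_{n,m}(\mathcal G)$ is the average of $\hat R_n(\mathcal G)$ over the blocks.

Taking the labeled sample as the only block gives the supervised case. Otherwise $\hat R_{n,m}$ may depend on the hidden labels, a point dealt with in Section 4.1.

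**Definition 2.4.** Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\psi(r)<r$ for large $r$. Its largest fixed point is $\sup\{r\ge0:\psi(r)\ge r\}$.

For a sub-root function this is the usual positive fixed point.

**Definition 2.5.** For $v\ge0$ and $\delta>0$, the upper and lower Poisson deviations are
$$b_\pm(v,\delta)=\inf_{\lambda>0}\frac{v\,(e^{\pm\lambda}-1\mp\lambda)+\delta}{\lambda}.$$

They are non-decreasing in both arguments and satisfy
$$b_-(v,\delta)\le\sqrt{2v\delta}\le b_+(v,\delta)\le\sqrt{2v\delta}+\delta/3. \tag{1}$$
Appendix B verifies (1) and justifies the name given in Definition 2.4.

We use Markov's inequality in the following form. If $\log\mathbb Ee^{\lambda W}\le\Lambda(\lambda)$ for all $\lambda>0$, then
$$\mathbb P\Big\{W>\inf_{\lambda>0}\frac{\Lambda(\lambda)+x}{\lambda}\Big\}\le e^{-x}. \tag{2}$$

## 3. Local Rademacher Complexity error bound

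The proof has four steps. Lemma 3.1 reduces an exponential moment to an inequality in one coordinate. Lemma 3.2 applies it to the Uniform Deviation, and a rescaling gives the distribution-dependent bound, Theorem 3.3. Lemma 4.1 applies it to the empirical radius and to the Rademacher Complexity. Theorem 4.2 then replaces the unknown fixed point by an empirical one.

Below, $\mathbb E_i$ denotes expectation over $Z_i$ alone, with the other samples held fixed.

**Lemma 3.1.** *Let $\Phi_0,\dots,\Phi_n$ be bounded functions of $Z_1,\dots,Z_n$. Suppose that for each $i\ge1$ there is a bounded $A_i$, not depending on $Z_i$, such that*
$$\mathbb E_i\,e^{\Phi_{i-1}-A_i}\le1+\mathbb E_i(\Phi_i-A_i). \tag{3}$$
*Then $\log\mathbb Ee^{\Phi_0}\le\mathbb E\Phi_n$.*

*Proof.* Since $1+y\le e^y$, (3) gives $\mathbb E_i\exp(\Phi_{i-1}-\mathbb E_i\Phi_i)\le1$. Put $M_i=\mathbb E_1\cdots\mathbb E_i\Phi_i$, so that $M_0=\Phi_0$ and $M_n=\mathbb E\Phi_n$. By Jensen's inequality,
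$$\mathbb E_i\,e^{M_{i-1}-M_i}\le\mathbb E_1\cdots\mathbb E_{i-1}\,\mathbb E_i\exp(\Phi_{i-1}-\mathbb E_i\Phi_i)\le1.$$
As $M_i$ does not depend on $Z_i$, we get $\mathbb Ee^{M_{i-1}}\le\mathbb Ee^{M_i}$ for every $i$. ∎

This is the martingale method (McDiarmid, 1989; Yurinskii, 1974), except that the function may change at each step. Similar coordinatewise arguments prove the contraction principle (Ledoux & Talagrand, 1991) and tensorize infimum-convolution inequalities (Maurey, 1991), which Samson (2007) applied to suprema.

**Lemma 3.2.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions with $L(g^2)\le r$ for all $g\in\mathcal G$. With probability at least $1-e^{-x}$,*
$$\hat U_n(\mathcal G)\le R_n(\mathcal G)+\sqrt{2rx/n}.$$

*Proof.* Put
$$V=n\hat U_n(\mathcal G),\qquad V_i=\sup_{g\in\mathcal G}\Big[nL(g)-\sum_{j\ne i}g(Z_j)\Big],\qquad D_i=V_i-V.$$
Fix the samples other than $Z_i$. If $g$ attains $V_i$ up to $\eta>0$, then $0\le D_i\le g(Z_i)+\eta$ for every value of $Z_i$. Letting $\eta\downarrow0$ shows that $\mathbb E_iD_i^2\le r$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, every $\lambda>0$ satisfies
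$$\mathbb E_i\,e^{-\lambda D_i}\le1-\lambda\mathbb E_iD_i+\lambda^2r/2.$$
This is (3) for $\Phi_i=\lambda V+i\lambda^2r/2$ and $A_i=\lambda V_i+(i-1)\lambda^2r/2$. Hence $\log\mathbb Ee^{\lambda V}\le\lambda\mathbb EV+n\lambda^2r/2$. Now apply (2) and the symmetrization inequality $\mathbb EV\le nR_n(\mathcal G)$ (Lemma A.1). ∎

For a single function, this use of non-negativity appears in Maurer (2003). For suprema, bounds of the same type can also be obtained by the entropy method (Boucheron, Lugosi, & Massart, 2003; Maurer, 2006).

**Theorem 3.3.** *Let $r>0$ satisfy $R_n(\mathcal L^s_r)\le r$, and put $\varepsilon=\sqrt r+\sqrt{2x/n}$. With probability at least $1-e^{-x}$, for all $\ell\in\mathcal L$,*
$$L(\ell)\le\hat L_n(\ell)+\varepsilon\sqrt{L(\ell^2)\vee r}. \tag{4}$$
*Moreover, (4) implies that for all $K>1$,*
$$L(\ell)\le\max\Big\{\frac K{K-1}\hat L_n(\ell),\ \hat L_n(\ell)+K\varepsilon^2\Big\}. \tag{5}$$

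*Proof.* By Lemma 3.2, $\hat U_n(\mathcal L^s_r)\le\varepsilon\sqrt r$ with the stated probability. Given $\ell$, let $\alpha=\sqrt{r/(L(\ell^2)\vee r)}$. Then $\alpha\ell\in\mathcal L^s_r$, so $\alpha[L(\ell)-\hat L_n(\ell)]\le\varepsilon\sqrt r$, which is (4).

Next let $M=L(\ell)\vee K^2\varepsilon^2$. We have $L(\ell^2)\vee r\le M$ and $\varepsilon\le\sqrt M/K$. Thus $L(\ell)-\hat L_n(\ell)\le M/K$, and the two possible values of $M$ give the two terms of (5). ∎

In particular, $r$ may be the fixed point of any sub-root upper bound on $R_n(\mathcal L^s_r)$.

## 4. Empirical error bound with and without unlabeled samples

The inequality in the next lemma is known from the theory of self-bounding functions (Boucheron et al., 2000, 2003). Our contribution is the proof: give each sample a weight, and change the weights from $|\lambda|$ to $|e^\lambda-1|$ one at a time.

**Lemma 4.1.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $S$ be either $\sup_{g\in\mathcal G}\sum_ig(Z_i)$ or $n\hat R_n(\mathcal G)$. For every real $\lambda$,*
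$$\log\mathbb Ee^{\lambda S}\le(e^\lambda-1)\,\mathbb ES.$$

*Proof.* For weights $t\in[0,\infty)^n$ define, respectively,
$$S(t)=\sup_g\sum_jt_jg(Z_j)\qquad\text{or}\qquad S(t)=2\,\mathbb E_\sigma\sup_g\sum_jt_j\sigma_jg(Z_j).$$
Write $S_i(\tau)$ for $S(t)$ as a function of $t_i=\tau$, with the other weights fixed. It is convex, $S_i(0)$ does not depend on $Z_i$, and
$$0\le S_i(\tau)-S_i(0)\le\tau. \tag{6}$$
In the first case (6) is clear. In the second, put $a_g=\sum_{j\ne i}t_j\sigma_jg(Z_j)$. Then $S_i(\tau)$ is the mean, over the remaining signs, of
$$\sup_g\,[a_g+\tau g(Z_i)]+\sup_g\,[a_g-\tau g(Z_i)],$$
which lies between $2\sup_ga_g$ and $2\sup_ga_g+\tau$. In both cases, therefore, the slope $q(\tau)=[S_i(\tau)-S_i(0)]/\tau$ is non-decreasing and lies in $[0,1]$.

Let $\lambda\ne0$ and $\nu=e^\lambda-1$, and set
$$\Phi_i=\operatorname{sign}(\lambda)\,S(\underbrace{|\nu|,\dots,|\nu|}_{i},\underbrace{|\lambda|,\dots,|\lambda|}_{n-i}).$$
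Then $\Phi_0=\lambda S$ and $\Phi_n=\nu S$. The functions $\Phi_{i-1}$ and $\Phi_i$ share all weights but the $i$-th. Using these shared weights in $S_i$, and taking $A_i=\operatorname{sign}(\lambda)S_i(0)$, we have
$$e^{\Phi_{i-1}-A_i}=e^{\lambda q(|\lambda|)}\le1+\nu\,q(|\lambda|)\le1+\nu\,q(|\nu|)=1+\Phi_i-A_i.$$
The first inequality is convexity of the exponential. The second holds because either $0<\lambda\le\nu$ or $\lambda\le\nu<0$. Lemma 3.1 concludes the proof. ∎

**Theorem 4.2 (Main theorem).** *In the setting of Section 2, let $\hat r$ be the largest fixed point of*
$$\hat\psi(r)=\hat R_{n,m}\big(\hat{\mathcal L}^s_{\rho(r)}\big)+b_-(r,x/N),\qquad\text{where}\quad\rho(r)=3r+b_+(3r,x/n), \tag{7}$$
*and put $\hat\varepsilon=\sqrt{\hat r}+\sqrt{2x/n}$. With probability at least $1-3e^{-x}$, for all $\ell\in\mathcal L$ and all $K>1$,*
$$L(\ell)\le\hat L_n(\ell)+\hat\varepsilon\sqrt{L(\ell^2)\vee\hat r}$$
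*and*
$$L(\ell)\le\max\Big\{\frac K{K-1}\hat L_n(\ell),\ \hat L_n(\ell)+K\hat\varepsilon^2\Big\}.$$

*Proof.* Let $r^*$ be the largest fixed point of $r\mapsto R_n(\mathcal L^s_r)$, and let $\mathcal B=\mathcal L^s_{r^*}$. Both are deterministic. By Theorem 3.3, (4) holds at $r=r^*$ with probability at least $1-e^{-x}$. (If $r^*=0$, every $r>0$ is admissible and we let $r\downarrow0$.) The right side of (4) increases with $r$, so it suffices to show that $r^*\le\hat r$ with probability at least $1-2e^{-x}$.

Symmetrization and contraction (Lemma A.1) give
$$\mathbb E\sup_{g\in\mathcal B}\hat L_n(g^2)\le r^*+2R_n(\mathcal B)=3r^*.$$
Apply Lemma 4.1 to the class $\{g^2:g\in\mathcal B\}$, and then (2). With probability at least $1-e^{-x}$ we get $\sup_{g\in\mathcal B}\hat L_n(g^2)\le\rho(r^*)$, that is,
$$\mathcal B\subseteq\hat{\mathcal L}^s_{\rho(r^*)}. \tag{8}$$

The variable $N\hat R_{n,m}(\mathcal B)$ is a sum of $m$ independent copies of $n\hat R_n(\mathcal B)$. Lemma 4.1 therefore gives $\log\mathbb E\exp(-\lambda N\hat R_{n,m}(\mathcal B))\le(e^{-\lambda}-1)Nr^*$. By (2), with probability at least $1-e^{-x}$,
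$$r^*\le\hat R_{n,m}(\mathcal B)+b_-(r^*,x/N). \tag{9}$$

Together, (8) and (9) give $r^*\le\hat\psi(r^*)$, and hence $r^*\le\hat r$. ∎

This completes the proof of the main result. The remaining sections concern its evaluation and its relation to earlier statements.

### 4.1. Removing the hidden labels

Enlarging $\hat\psi$ can only increase $\hat r$. Thus $\hat R_{n,m}$ may be replaced by any upper bound that does not involve the hidden labels, such as its supremum over all their values. For symmetric losses, including the 0–1 loss, no search over labels is needed.

For $\ell_0\in\mathcal L$ and a true or empirical ball $\mathcal G$, define
$$\mathcal G[\ell_0]=\{(1-\alpha)\ell_0+\alpha\ell:\ \alpha\in[0,1],\ \ell\in\mathcal L,\ \alpha\ell\in\mathcal G,\ \alpha\ell_0\in\mathcal G\},$$
and let $T(\mathcal G)=\sup_{\ell_0\in\mathcal L}\hat R_{n,m}(\mathcal G[\ell_0])$.

**Proposition 4.3.** *Theorem 4.2 remains true with*
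$$\hat\psi(r)=T\big(\hat{\mathcal L}^s_{\rho(r)}\big)+\sqrt{r/n}+b_-(r,x/N).$$
*If the labels are $\pm1$ and $\ell(\hat y,-y)=1-\ell(\hat y,y)$, this function does not depend on the hidden labels.*

*Proof.* Since $T$ is monotone under inclusion, only (9) needs a substitute, and we may assume $r^*>0$. Fix $\theta\in(0,1)$ and choose $\ell_0$ with $L(\ell_0^2)\le\inf_{\ell\in\mathcal L}L(\ell^2)+(\theta^{-2}-1)r^*$. Every element of $\theta\mathcal B$ can then be written as $\alpha\ell$ with both $\alpha\ell$ and $\alpha\ell_0$ in $\mathcal B$. Decompose it as
$$\alpha\ell=[(1-\alpha)\ell_0+\alpha\ell]-\ell_0+\alpha\ell_0.$$
The fixed function $-\ell_0$ contributes nothing to $R_n$. Let $g_0$ be the largest function $\alpha\ell_0$, $\alpha\in[0,1]$, that lies in $\mathcal B$. The last term contributes at most
$$\frac2n\,\mathbb E\Big(\sum_i\sigma_ig_0(Z_i)\Big)_+=\frac1n\,\mathbb E\Big|\sum_i\sigma_ig_0(Z_i)\Big|\le\sqrt{r^*/n}.$$
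Hence $v=\min\{R_n(\mathcal B[\ell_0]),r^*\}$ is at least $\theta r^*-\sqrt{r^*/n}$. The class $\mathcal B[\ell_0]$ is $[0,1]$-valued, so the argument for (9) gives, with probability at least $1-e^{-x}$,
$$T(\mathcal B)\ge v-b_-(v,x/N)\ge\theta r^*-\sqrt{r^*/n}-b_-(r^*,x/N).$$
Letting $\theta\uparrow1$ gives the required substitute for (9).

For a symmetric loss, flipping $Y_i$ turns $\sigma_ig(Z_i)$ into $\sigma_i-\sigma_ig(Z_i)$ for every $g\in\mathcal G[\ell_0]$. The added $\sigma_i$ has mean zero and $-\sigma_i$ has the law of $\sigma_i$, so the complexity is unchanged. ∎

## 5. Recovering the earlier formulations

The two bounds of Oneto et al. (2015), restated with the reservation made in the Introduction, have the form
$$L(\ell)\le\max\Big\{\frac K{K-1}\hat L_n(\ell),\ \hat L_n(\ell)+\frac uK\Big\}\qquad\text{for all }\ell\in\mathcal L. \tag{10}$$
The sharper one involves the inverses of Bennett's function, which are our $b_\pm$ (Appendix B).

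**Corollary 5.1 (Self-bounding form).** *Let $\tilde r$ be the largest fixed point of*
$$r\mapsto\hat R_{n,m}\big(\hat{\mathcal L}^s_{3r+b_+(5r,\,x/n)}\big)+b_-(r,2x/N).$$
*With probability at least $1-3e^{-x}$, (10) holds for every $K>1$ and every $u>0$ such that*
$$\sqrt{u\tilde r}+b_+\big(u+2\sqrt{u\tilde r},\ x/n\big)\le u/K. \tag{11}$$

*Proof.* The function defining $\tilde r$ dominates (7), so $\hat r\le\tilde r$. By (1), the left side of (11) is at least $\hat\varepsilon\sqrt u$. Thus $K\hat\varepsilon^2\le u/K$, and Theorem 4.2 applies. ∎

There is room to spare in this comparison. The proof still works with $3r$ in place of $5r$, with $x/N$ in place of $2x/N$, and with $u$ in place of $u+2\sqrt{u\tilde r}$. Using Theorem 3.3 instead of Theorem 4.2 gives the distribution-dependent version, with probability at least $1-e^{-x}$.

The other bound has confidence terms of order $n^{-1/2}$. We include it for completeness, using the same tool as Oneto et al. (2015). McDiarmid's (1989) inequality states that if $W$ is a function of $k$ independent variables, and changing any one of them changes $W$ by at most $1$, then $\mathbb P\{W-\mathbb EW>\sqrt{kx/2}\}\le e^{-x}$.

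**Proposition 5.2 (Bounded difference form).** *Fix $K>1$, put $d=\sqrt{x/(2n)}$, and let $\tilde r$ be the largest fixed point of*
$$r\mapsto\hat R_{n,m}\big(\hat{\mathcal L}^s_{3r+d}\big)+c,$$
*where $c\ge\sqrt{x/(2N)}$ is a constant, for example $c=\sqrt{2x/N}$. With probability at least $1-3e^{-x}$, (10) holds with $u/K=K\tilde r+2d$.*

*Proof.* By (6), McDiarmid's inequality applies to the two variables behind (8) and (9). These relations therefore hold with $d$ and $c$ in place of $b_+$ and $b_-$. So $r^*\le\tilde r$ with probability at least $1-2e^{-x}$.

Put $u_0=K(Kr^*+2d)$. For $r^*<r\le u_0$ we have $\sqrt{r/u_0}\,\mathcal L^s_{u_0}\subseteq\mathcal L^s_r$ and $R_n(\mathcal L^s_r)\le r$. Letting $r\downarrow r^*$ gives $R_n(\mathcal L^s_{u_0})\le\sqrt{u_0r^*}$. By McDiarmid's inequality and symmetrization, with probability at least $1-e^{-x}$,
$$\hat U_n(\mathcal L^s_{u_0})\le\sqrt{u_0r^*}+d\le\tfrac12(u_0/K+Kr^*)+d=u_0/K.$$
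Rescaling as in Theorem 3.3 gives $L(\ell)-\hat L_n(\ell)\le(L(\ell)\vee u_0)/K$. This implies (10) with $u_0$, and $u_0\le u$ whenever $r^*\le\tilde r$. ∎

## 6. Conclusions

For losses in $[0,1]$, all the concentration needed by the sharp Local Rademacher Complexity bound follows from Lemma 3.1 and two scalar inequalities: $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $e^{\lambda q}\le1+(e^\lambda-1)q$ for $q\in[0,1]$. Non-negativity of the loss is essential in Lemma 3.2, so the argument does not cover the signed excess-loss classes that Bartlett et al. (2005) also treat.

## Appendix A. Symmetrization and contraction

Both facts are classical (Ledoux & Talagrand, 1991).

**Lemma A.1.** *For a class $\mathcal G$ of $[0,1]$-valued functions and either choice of sign,*
$$\mathbb E\sup_{g\in\mathcal G}\pm[L(g)-\hat L_n(g)]\le R_n(\mathcal G),\qquad R_n(\{g^2:g\in\mathcal G\})\le2R_n(\mathcal G).$$

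*Proof.* Let $Z'_1,\dots,Z'_n$ be an independent copy of the sample. By Jensen's inequality, the first expectation is at most $\mathbb E\sup_g\frac1n\sum_i\pm[g(Z'_i)-g(Z_i)]$. By symmetry, multiplying the $i$-th term by $\sigma_i$ leaves this unchanged. Splitting the supremum in two bounds it by $R_n(\mathcal G)$.

For the second claim, take any bounded numbers $a_g$, any point $z$ and a single sign $\sigma$. Then
$$\begin{aligned}2\,\mathbb E_\sigma\sup_g\,[a_g+\sigma g(z)^2]&=\sup_{g,g'}\,[a_g+a_{g'}+|g(z)^2-g'(z)^2|]\\&\le\sup_{g,g'}\,[a_g+a_{g'}+2|g(z)-g'(z)|]=2\,\mathbb E_\sigma\sup_g\,[a_g+2\sigma g(z)].\end{aligned}$$
Apply this to each coordinate in turn. ∎

## Appendix B. Fixed points and Poisson deviations

Let $r_0=\sup\{r\ge0:\psi(r)\ge r\}$, as in Definition 2.4. Every $r$ in this set satisfies $r\le\psi(r)\le\psi(r_0)$, so $r_0\le\psi(r_0)$. Applying $\psi$ shows that $\psi(r_0)$ also belongs to the set. Hence $\psi(r_0)=r_0$, and no fixed point is larger.

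The inequalities (1) follow by minimizing over $\lambda$ after using
$$e^{-\lambda}-1+\lambda\le\frac{\lambda^2}2\le e^\lambda-1-\lambda\le\frac{\lambda^2}{2(1-\lambda/3)}.$$
The first two hold for all $\lambda>0$, and the last for $0<\lambda<3$.

Finally, let $\phi(a)=(1+a)\log(1+a)-a$ be Bennett's function. For $v>0$, the Legendre transform of $\lambda\mapsto v(e^{\pm\lambda}-1\mp\lambda)$ is $t\mapsto v\phi(\pm t/v)$. Thus $b_\pm(v,\delta)$ is the solution $t\ge0$ of $v\phi(\pm t/v)=\delta$, except that $b_-(v,\delta)=v$ when $\delta\ge v$.
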